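\documentclass[a4paper]{article}
\usepackage{times,cite}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{enumitem}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Sph{\mathbb{S}}
\def\I{\mathcal{I}}
\def\Ch{\mathcal{C}}
\newcommand\norm[1]{\lVert#1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Lagrange elements for sign-constrained controls:\\
a classification for equispaced nodes\\ and degree bounds for free nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sign constraints at Lagrange nodes are inherited by weak limits precisely when
the basis functions have non-negative integrals. We study for which dimensions
$d$ and degrees $k$ this can be achieved on simplices. For equispaced nodes we
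give the \emph{complete list}; in particular, only $k=1$ works for $d\ge4$.
For nodes placed freely in the simplex, no continuous element with $2\le k<d$
works. No element with symmetric nodes, continuous or not, works for
$3\le k<d^2/2-c\,d^{3/2}$, where $c$ is an absolute constant. Conversely, for
all sufficiently large $d$ and every $k\ge d^5$, there is a continuous element
with symmetric nodes whose basis functions all have positive integrals.
\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^d$ be a bounded polyhedral domain. A simple way to
approximate the optimal control problem
\begin{equation}\label{P}
 \min_{u\in L^2(\Omega)}J(u)\quad\text{subject to }u\ge0
\end{equation}
is to use piecewise polynomials of degree $k\ge1$ on a simplicial mesh and to
impose the constraint at the Lagrange nodes only. D.~and G.~Wachsmuth \cite{WW}
showed that the feasibility of weak limits is decided by the signs of the
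integrals of the basis functions, which we call the weights. They computed these
signs for equispaced nodes, $d\le3$ and small $k$, and found that already the
quadratic tetrahedron fails.

Two questions arise. Are there further equispaced elements that work? And can the
others be repaired by moving the nodes? We answer the first question for all $d$
and $k$ (Theorem~\ref{thm:standard}). For the second, let $k(d)$ be the least
degree $k\ge2$ of a continuous Lagrange element with symmetric nodes and
non-negative weights. Our main result is
\begin{equation}\label{main}
 \tfrac12d^2-c\,d^{3/2}\le k(d)\le d^5
 \qquad\text{for all sufficiently large }d,
\end{equation}
see Theorems~\ref{thm:exist}, \ref{thm:conf} and \ref{thm:sym}. Thus a
quadratically long range of degrees cannot be repaired, but a polynomial degree
suffices. We also show that the quadratic tetrahedron is the first member of a
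family, $2\le k<d$, in which every continuous element fails, symmetric or not.

Equispaced nodes in dimension one were settled by Bernstein \cite{Bernstein},
and weights for triangles and tetrahedra of low degree were tabulated by
Silvester \cite{Silvester}. Positive weights are also needed for mass lumping.
There they are obtained by enlarging the polynomial space, see \cite{GMV,Mulder26}
and, for control problems, \cite{RW}. Here the space is \emph{not} enlarged.
Tchakaloff's theorem \cite{BT} gives non-negative interpolatory weights in every
degree, but it provides neither symmetric nodes nor the boundary nodes required
for continuity.

\section{Discretization}

We put $n:=d+1$ and use barycentric coordinates on the reference simplex
\[
 \hat T:=\{\lambda\in\R^n:\ \lambda_i\ge0,\ \lambda_1+\dots+\lambda_n=1\}.
\]
Let $P_k$ be the space of polynomials of degree at most $k$ on $\hat T$. We write
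$\norm p$ for the maximum norm and $\I(p)$ for the mean value over $\hat T$. Then
\begin{equation}\label{moments}
 \I(\lambda^\alpha)=\frac{d!\,\alpha_1!\cdots\alpha_n!}{(d+|\alpha|)!}.
\end{equation}
An element is described by a finite set of nodes $X\subset\hat T$. We will use
the following properties:
\begin{enumerate}[label=\bf(A\arabic*),itemindent=*]
\item\label{A1} $X$ is unisolvent for $P_k$, with Lagrange basis
 $\{\phi_x\}_{x\in X}$,
\item\label{A2} $X$ is invariant under permutations of the coordinates,
\item\label{A3} every face $F$ of $\hat T$ contains exactly $\dim P_k|_F$ nodes.
\end{enumerate}
Property \ref{A1} defines a discontinuous element, and \ref{A2} makes it
independent of the numbering of the vertices. By \ref{A3}, the trace on a face
is determined by the nodes on that face. Together they give a continuous element
on every conforming mesh. The standard nodes
$X_k:=\{\alpha/k:\alpha\in\N_0^n,\ |\alpha|=k\}$ have all three properties.

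The weights $w_x:=\I(\phi_x)$ satisfy
\begin{equation}\label{cub}
 \I(p)=\sum\nolimits_{x\in X}w_x\,p(x)\qquad\forall p\in P_k.
\end{equation}
A discrete control is feasible if its nodal values are non-negative. If all
weights are non-negative, weak limits of such controls under mesh refinement are
feasible for \eqref{P}, see \cite[Theorem~3.1]{WW}. Otherwise, let $p$ be the sum
of the $\phi_x$ with $w_x<0$. Copying $p$ to every cell gives feasible discrete
controls that converge weakly to the constant $\I(p)<0$. Under \ref{A2} they are
continuous, because $p$ is symmetric. For standard elements,
\cite[Theorem~4.1]{WW} shows that even discrete minimizers can have a
non-feasible limit. It therefore remains to study the signs in \eqref{cub}.

\section{Elements with feasible limits}

In this section we construct elements with positive weights. We first find a
cubature rule for symmetric polynomials that uses only a fraction of the
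available nodes. Then we deform it until it can be completed to an element.

Let $V_j\subset P_j$ be the subspace of symmetric polynomials, and $V:=V_k$.
The dimension of $V_j$ is the number of non-decreasing $\alpha\in\N_0^n$ with
$|\alpha|=j$. Each such $\alpha$ has at most $n!$ rearrangements, and
$\alpha+(0,1,\dots,d)$ has exactly $n!$. Hence
\begin{equation}\label{dim}
 \frac{j^d}{d!\,n!}\le\dim V_j\le\frac{(j+n^2)^d}{d!\,n!}.
\end{equation}
We set $D:=k^d/(d!\,n!)$ and
$\Ch:=\{\lambda\in\hat T:0<\lambda_1<\dots<\lambda_n\}$.

A \emph{rule} is a pair $(x,w)\in\Ch^N\times\R^N$; repeated nodes are allowed.
It defines the functional $\Phi(x,w):=\sum_iw_i\delta_{x_i}\in V^*$. The rule is
\emph{positive} if all $w_i>0$, \emph{exact} if $\Phi(x,w)=\I$ on $V$, and
\emph{regular} if the derivative $\Phi'(x,w)$ is surjective. Regularity means
that $p=0$ is the only $p\in V$ with $p(x_i)=0$ and $w_i\nabla p(x_i)=0$ for
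all $i$.

We need three known results. Let $\Lambda\subset\R^d$ be a random lattice of
covolume one, distributed according to the $\mathrm{SL}_d(\R)$-invariant
probability measure. Its dual $\Lambda^*$ has the same distribution.
\begin{itemize}
\item Siegel \cite{Siegel}: $\E\sum_{z\in\Lambda\setminus\{0\}}f(z)=\int_{\R^d}f$
 for Borel functions $f\ge0$ and $d\ge2$.
\item Rogers \cite{Rogers}, see also \cite{Sodergren}: for fixed $v>0$, the
 probability that $\Lambda$ has no non-zero point in the centered ball of volume
 $v$ tends to $e^{-v/2}$ as $d\to\infty$.
\item Tchakaloff's theorem \cite{BT}: a finite positive measure on a measurable
 set can be replaced by at most $m$ positive point masses in that set without
 changing the integrals of $m$ given integrable functions.
\end{itemize}
In the next proof an approximate rule is made exact by moving its nodes. This
idea is familiar from spherical designs \cite{BRV}. Here, however, we cannot
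afford a constant that grows with $d$ in the number of nodes.

\begin{lemma}\label{lem:few}
For all sufficiently large $d$ and all $k\ge d^5$, there is a positive, exact
and regular rule with at most $D/5$ nodes.
\end{lemma}
\begin{proof}
All limits refer to $d\to\infty$ and are uniform in $k\ge d^5$. By \eqref{dim},
$\dim V=(1+o(1))D$. The parameters
\[
 t:=2k,\qquad t_1:=t+n,\qquad\tau:=\lfloor kd^{-9/8}\rfloor,\qquad
 \rho:=d^{-11/4}
\]
satisfy
\begin{equation}\label{scales}
 \frac{d(\tau+n)}{t}\to0,\qquad\frac{t_1\rho}{\tau}\to0,\qquad
 \frac{\rho\tau}{d\log k}\to\infty.
\end{equation}
A quantity is called \emph{moderate} if it is bounded by $k^{cd}$, and
\emph{negligible} if it is bounded by $k^{cd}e^{-c'\rho\tau}$, with absolute
constants $c,c'>0$. Negligible quantities tend to zero. They stay negligible
when we take square roots or multiply by moderate quantities.

\medskip\noindent\emph{Step 1: Passage to the sphere.}
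We substitute $\lambda_i=s_i^2$, where $s$ lies on the unit sphere
$\Sph\subset\R^n$ with surface measure $\sigma$. Let $G$ be the group of the
$2^nn!$ signed permutations. Then $V$ becomes the space of $G$-invariant
spherical polynomials of degree at most $t$, and $\Ch$ becomes the fundamental
domain $0<s_1<\dots<s_n$. Let $B_R\subset\R^d$ be the ball of radius $R$. A change
of variables and the identity $\sigma(\Sph)|B_1|=2(2\pi)^d/d!$ give
\begin{equation}\label{weyl}
 \I(p)=\int_\Ch p\,\omega\,d\sigma,\quad
 \omega:=2^dd!\,n!\,s_1\cdots s_n,\qquad\sigma(\Ch)\,|B_t|=(2\pi)^dD.
\end{equation}

The level sets $s_n=h_0+jd^{-2}$, $j\in\Z$, cut $\Ch$ into open layers $\Ch_j$.
Let $\Sigma$ be the union of these level sets and the $n^2$ mirrors of $G$. Using
the geodesic distance, put $E_r:=\{s\in\Ch:\dist(s,\Sigma)>r\}$. The
$4\rho$-neighborhoods of the mirrors cover a fraction $O(n^{5/2}\rho)$ of $\Sph$,
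and hence of $\Ch$. Averaging over $h_0$, we can choose it such that those of the
level sets cover a fraction at most $8\rho d^2$ of $\Ch$. Thus
$\sigma(E_{4\rho})=(1-o(1))\sigma(\Ch)$.

\medskip\noindent\emph{Step 2: Random nodes.}
The stereographic map $\Pi(z):=(2z,1-z\cdot z)/(1+z\cdot z)$ from $\R^d$ to
$\Sph$ is conformal with factor $\gamma(z)=2/(1+z\cdot z)=1+s_n\le2$. The set
$\Pi^{-1}(\Ch)$ lies in $B_1$. For each non-empty layer we put
\[
 \gamma_j:=\sup\nolimits_{\Ch_j}\gamma,\quad R_j:=\gamma_j(t_1+2\tau),\quad
 \kappa_j:=\frac{20(2\pi)^d}{|B_{R_j}|},\quad
 \Lambda_j:=\kappa_j^{1/d}\Lambda.
\]
Given $\Lambda$, choose independent shifts $z_j$, uniformly distributed modulo
$\Lambda_j$. Let $Y$ be the union of the sets $\Pi(z_j+\Lambda_j)\cap\Ch_j$.
Averaging over the shifts and using Siegel's formula, we obtain for $f\ge0$
\begin{equation}\label{pairs}
 \E\sum_{x\in Y}f(x)=\int_\Ch f\,d\mu,\qquad
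 \E\sum_{x\ne y\in Y}f(x,y)=\int_\Ch\int_\Ch f\,d\mu\,d\mu,
\end{equation}
where $d\mu=(\kappa_j\gamma^d)^{-1}d\sigma$ on $\Ch_j$. By \eqref{scales},
\eqref{weyl} and $0\le\gamma_j-\gamma\le d^{-2}$, this density equals
$(1+o(1))N_0/\sigma(\Ch)$ with $N_0:=D/20$. By \eqref{pairs}, the variance of
$|Y|$ equals its mean. Hence $|Y|\le D/10$ with probability $1-o(1)$.

Let $\mathcal E$ be the event that $\Lambda^*$ has no non-zero point in the ball
of volume $20$. Its probability tends to $e^{-10}$. On $\mathcal E$, the points
of each lattice $2\pi\Lambda_j^*$ are $R_j$-separated. In particular, at most
$(2m+1)^d$ of them lie in $B_{mR_j}$.

\medskip\noindent\emph{Step 3: An almost exact rule.}
Let $\chi_j$ be the convolution of the indicator function of
$A_j:=\Pi^{-1}(\Ch_j\cap E_{2\rho})$ with the Gaussian density of covariance
$(\rho/\tau)\mathrm{Id}$. This Gaussian has mass at most
$2^{d/2}e^{-r^2\tau/(4\rho)}$ outside $B_r$. For $z,y\in\R^d$ and
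$r:=\dist(z,A_j)$ it follows that
\begin{equation}\label{chi}
 |\chi_j(z+iy)|\le2^{d/2}
 \exp\Bigl(\frac{|y|^2\tau}{2\rho}-\frac{r^2\tau}{4\rho}\Bigr).
\end{equation}
Since $|z|\le1+r$, we also have $e^{-r^2\tau/(8\rho)}\le e^{2-|z|^2}$.
Define $\chi:=\chi_j\circ\Pi^{-1}$ on $\Ch_j$. As $\Pi$ is $2$-Lipschitz,
$1-\chi$ is negligible on $E_{3\rho}$. We give $x\in Y\cap\Ch_j$ the weight
$w_x:=\kappa_j(\gamma^d\chi\omega)(x)\ge0$. For $x\in E_{3\rho}$, the number
$1/w_x$ is moderate. We claim that on $\mathcal E$
\begin{equation}\label{almost}
 \sum_{x\in Y}w_xp(x)-\int_\Ch\chi\,p\,\omega\,d\sigma
 \quad\text{is negligible, uniformly for }p\in V,\ \norm p\le1.
\end{equation}

Put $F:=\chi_j\,\gamma^d\,(p\omega)\circ\Pi$ on $\R^d$. In the tube
$|\mathrm{Im}\,z|\le1/2$, the maps $\Pi$ and $\gamma$ are holomorphic and bounded
by an absolute constant. Moreover, $\gamma$ is $2$-Lipschitz on $\R^d$. Cauchy's
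estimate gives, for $|y|\le\rho$,
\[
 |\mathrm{Im}\,\Pi(z+iy)|\le\rho\,(\gamma_j+2r+O(\rho)).
\]
Every $\zeta\in\mathbb C^n$ with $\zeta\cdot\zeta=1$ has the form
$e\cos(i\theta)+e'\sin(i\theta)$ with real orthonormal $e,e'$ and
$\sinh\theta=|\mathrm{Im}\,\zeta|$. On a great circle, $p\omega$ is a
trigonometric polynomial of degree at most $t_1$. Therefore
$|(p\omega)(\zeta)|\le e^{t_1|\mathrm{Im}\,\zeta|}\max_\Sph|p\omega|$.
By \eqref{scales}, $t_1\rho^2=o(\rho\tau)$ and
\[
 2t_1\rho r-\frac{r^2\tau}{8\rho}\le\frac{8t_1^2\rho^3}{\tau}=o(\rho\tau).
\]
Together with \eqref{chi}, this yields
$|F(z+iy)|\le Me^{\rho(t_1\gamma_j+\tau)}e^{-|z|^2}$ for $|y|\le\rho$, with
moderate $M$. Shifting the contour in
$\hat F(\xi)=\int F(z)e^{-i\xi\cdot z}dz$, we get
\[
 |\hat F(\xi)|\le M\pi^{d/2}e^{-\rho\tau}e^{-\rho(|\xi|-R_j)}.
\]
By Poisson summation and the counting bound from Step~2, the difference between
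$\kappa_j\sum_{z\in z_j+\Lambda_j}F(z)$ and $\int F$ is negligible.

Outside $\Pi^{-1}(\Ch_j)$ we have $r\ge\rho$. There $|F|$ is bounded by a
negligible multiple of $e^{-|z|^2}$. Poisson summation also shows that
$\kappa_j\sum_{z\in z_j+\Lambda_j}e^{-|z|^2}$ is moderate. Hence the sum and the
integral may both be restricted to $\Pi^{-1}(\Ch_j)$. Summing over the $O(d^2)$
layers proves \eqref{almost}.

\medskip\noindent\emph{Step 4: Moving the nodes controls most of $V$.}
Let $\{\varphi\}$ be an $L^2(\sigma)$-orthonormal basis of the spherical harmonics
of degrees $l\le t-\tau$, with Laplace eigenvalues $\nu_\varphi=l(l+d-1)$. Put
\[
 K(x,y):=\sum\nolimits_\varphi\varphi(x)\varphi(y),\qquad
 m_i:=\sigma(\Sph)^{-1}\sum\nolimits_\var_\varphi\nu_\varphi^{\,i}.
\]
There are $\binom{l+d}{d}+\binom{l+d-1}{d}$ harmonics of degree at most $l$.
So the basis has $(1+o(1))|G|D$ elements, and only a fraction $o(1)$ of them has
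degree below $(1-d^{-1/2})t$. Consequently,
\begin{equation}\label{mi}
 m_i=(1+o(1))\,t^{2i}D/\sigma(\Ch),\qquad i=1,2.
\end{equation}
With tangential gradients and the Frobenius norm, rotation invariance gives
\begin{equation}\label{kernel}
\begin{gathered}
 \nabla_x\nabla_yK(x,y)|_{x=y}=\frac{m_1}{d}\,\mathrm{Id},\\
 \int_\Sph|\nabla_yK|^2\,d\sigma(x)=m_1,\qquad
 \int_\Sph|\nabla_x\nabla_yK|^2\,d\sigma(x)=m_2.
\end{gathered}
\end{equation}
Using the Chebyshev polynomial $T_\tau$, define
\[
 L(u):=T_\tau\Bigl(\frac{1+u}{1+\cos\rho}\Bigr)\Big/
 T_\tau\Bigl(\frac{2}{1+\cos\rho}\Bigr).
\]
Then $L(1)=1$ and $|L|\le1$ on $[-1,1]$. Bernstein's inequality gives
$|\nabla_xL(x\cdot y)|\le\tau$. The denominator is at least
$\frac12e^{\rho\tau/2}$, so $L$ and $L'$ are negligible on $[-1,\cos\rho]$.

Let $Y_0:=Y\cap E_{4\rho}$, and fix an orthonormal tangent frame at each of its
points. For $y\in Y_0$ and a frame vector $e$ at $y$, set
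\[
 f_{y,e}(x):=\sum_{g\in G}L(gx\cdot y)\;e\cdot\nabla_yK(gx,y).
\]
Then $f_{y,e}\in V$, its norm is moderate, and it is negligible on
$\Ch\setminus E_{3\rho}$. On $\Ch$, the terms with $g\ne\mathrm{id}$ and their
gradients are negligible. Consider the square matrix
\[
 B_{(x,e'),(y,e)}:=\frac{D}{N_0m_1}\,\partial_{e'}f_{y,e}(x),
 \qquad x,y\in Y_0.
\]
From \eqref{pairs}, \eqref{mi} and \eqref{kernel} we obtain
$\E\tr B=(1+o(1))D$. Separating the blocks with $x=y$ from the others, we also get
\[
 \E|B|^2\le(1+o(1))\Bigl(\frac{D}{N_0m_1}\Bigr)^2
 \Bigl[\frac{N_0m_1^2}{d}
 +\frac{N_0^2}{\sigma(\Ch)}\bigl(\sqrt{m_2}+\tau\sqrt{m_1}\bigr)^2\Bigr]
 =(1+o(1))D.
\]
The rank of $B$ is at most $\dim V$. Its singular values $\varsigma_i$, padded
with zeros if necessary, therefore satisfy
\[
 \E\sum_{i=1}^{\dim V}(\varsigma_i-1)^2
 \le\E|B|^2-2\,\E\tr B+\dim V=o(D).
\]
With probability $1-o(1)$, the number $r_1$ of singular values
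$\varsigma_i\ge1/2$ thus satisfies $r_2:=\dim V-r_1=o(D)$. We fix an outcome in
$\mathcal E$ with this property and with $|Y|\le D/10$.

Let $Bv_i=\varsigma_iu_i$, $i\le r_1$, be the corresponding singular vectors, and
put
\[
 f_i:=\frac{D}{N_0m_1\varsigma_i}\sum_{y,e}v_i(y,e)f_{y,e},\qquad
 \psi_i(p):=\sum_{x,e}u_i(x,e)\,\partial_ep(x).
\]
Then $\psi_i(f_j)=\delta_{ij}$. Each $f_i$ has moderate norm and is negligible
on $\Ch\setminus E_{3\rho}$.

\medskip\noindent\emph{Step 5: Correction.}
The space $U:=\bigcap_i\ker\psi_i\subset V$ has dimension $r_2$. Choose
$y_1,\dots,y_{r_2}\in\Ch$ such that the modulus of the Vandermonde determinant of
$U$ is at least half its supremum. The associated Lagrange basis $\{g_l\}$ of $U$
satisfies $\norm{g_l}\le2$. The $f_i$ and $g_l$ together form a basis of $V$.

By Markov's inequality, a non-negative $p\in V$ is at least $\norm p/2$ on a copy
of $\hat T$ contracted by the factor $1/(4k^2)$ towards a maximum point. With
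$\beta:=(4k^2)^{-d}/(4\dim V)$, the functional
$\I':=\I-\beta\sum_l\delta_{y_l}$ is therefore positive on all non-zero,
non-negative $p\in V$. By separation, it is a positive combination of point
evaluations in $\Ch$.

Let $\delta^2>0$ be a negligible upper bound for the error in \eqref{almost},
for $1-\chi$ on $E_{3\rho}$, and for all $|f_i|$ on $\Ch\setminus E_{3\rho}$. We
write
\[
 \I(p)=(1-\delta)\int_\Ch\chi p\omega\,d\sigma
 +(1-\delta)\int_\Ch(1-\chi)p\omega\,d\sigma
 +\delta\I'(p)+\delta\beta\sum\nolimits_lp(y_l).
\]
Replace the first integral by the sum in \eqref{almost}. Restrict the second to
$\Ch\setminus E_{3\rho}$. Then apply Tchakaloff's theorem to this restricted
measure and to $\I'$, in both cases for the functions $1,g_1,\dots,g_{r_2}$.
After dropping zero weights, we obtain a positive rule $Q$ with at most
$D/10+3r_2+2\le D/5$ nodes and
\[
 |(\I-Q)(g_l)|\le M\delta^2,\qquad|(\I-Q)(f_i)|\le M\delta.
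\]
Here and below, $M$ denotes moderate quantities.

For $(a,b)\in\R^{r_1}\times\R^{r_2}$, add $b_l$ to the weight $\delta\beta$ at
$y_l$. Move each $x\in Y_0$ by the exponential map along the tangent vector
$((1-\delta)w_x)^{-1}\sum_{i,e}a_iu_i(x,e)\,e$. The new rule has the form
\[
 Q(p)+\sum\nolimits_ia_i\psi_i(p)+\sum\nolimits_lb_lp(y_l)+R_a(p).
\]
For negligible $|a|$, its nodes remain in $\Ch$, and
$|R_a(p)|\le M|a|^2\norm p$, $|\nabla_aR_a(p)|\le M|a|\norm p$.
It is exact if and only if
\[
 b_l=(\I-Q)(g_l)-R_a(g_l),\qquad
 a_i=(\I-Q)(f_i)-\sum\nolimits_lb_lf_i(y_l)-R_a(f_i).
\]
Eliminating $b$ gives an equation $a=\Psi(a)$ with $|\Psi(0)|\le M\delta$ and
$|\Psi'(a)|\le M|a|$. Since $\delta$ is negligible, $\Psi$ is a contraction of
the ball of radius $2M\delta$. At its fixed point, $|b_l|$ is at most a moderate
multiple of $\delta^2$, hence less than $\delta\beta$. So the rule is exact and
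positive. It is regular because $\mathrm{Id}-\Psi'(a)$ is invertible.
\end{proof}

We call nodes \emph{$W$-independent} if their point evaluations are linearly
independent on the space $W$. The use of permutations in the next proof is
modeled on uniform position arguments from algebraic geometry.

\begin{lemma}\label{lem:indep}
Let $k'\le k$ and $W:=V_{k'}$. Suppose that there is a positive, exact and
regular rule with $N$ nodes, and that
\[
 \dim W>4N,\qquad\dim W\ge2\dim V_{\lfloor k-k'/2\rfloor}.
\]
Then there is a positive, exact and regular rule with $W$-independent nodes.
\end{lemma}
\begin{proof}
For $m>N$, the exact and regular rules with $m$ nodes form a real analytic
manifold. Let $\mathcal M_m$ be the connected component that contains the given
rule, padded with arbitrary nodes of weight zero. By regularity, the added
weights can be made positive. So the positive rules form a non-empty open subset
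of $\mathcal M_m$.

We can move a node of weight zero onto any other node and then transfer the
weight. This path consists of exact and regular rules. Hence $\mathcal M_m$ is
invariant under all permutations of the nodes.

Let $r_m$ be the maximal rank of $\delta_{x_1},\dots,\delta_{x_m}$ on $W$ over
$\mathcal M_m$. By analyticity, it is attained on a dense open set. We will show
that
\begin{equation}\label{jump}
 N<m\le2N\ \text{ and }\ r_m<m\quad\Longrightarrow\quad r_{m+1}\ge r_m+2.
\end{equation}
Since $r_{N+1}\ge1$, this gives $r_m=m$ for some $m\le2N+1$ and proves the lemma.

At a rule of rank $r_m$, let $H\subset W$ consist of the polynomials that vanish
at all nodes. Then $\dim H>\frac12\dim W>m$. By regularity,
$f\mapsto(\nabla f(x_i))_i$ is injective on $H$. Consequently,
\begin{equation}\label{rank2}
 \dim\{\nabla f(x_i):f\in H\}\ge2
\end{equation}
for some $i$. Equivalently, the point evaluations and the derivatives at $x_i$
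together have rank at least $r_m+2$ on $W$. By analyticity and permutation
invariance, this holds for every $i$ on a dense open subset of $\mathcal M_m$.
We fix a positive rule $(x,w)$ of rank $r_m$ that satisfies \eqref{rank2} for all
$i$. We also fix $c\ne0$ with $\sum_ic_i\delta_{x_i}=0$ on $W$.

Since the rank is locally constant, $c$ extends smoothly to a dependency of the
nearby rules. Differentiating it shows that, for $f\in H$, the form
\[
 \ell_f(\dot x,\dot w):=\sum\nolimits_ic_i\nabla f(x_i)\cdot\dot x_i
\]
vanishes on $\ker\Phi'(x,w)$. Hence there is a unique $p_f\in V$, depending
linearly on $f$, with $\ell_f=\langle\Phi'(x,w)\,\cdot\,,p_f\rangle$. This means
\begin{equation}\label{pf}
 p_f(x_i)=0,\qquad w_i\nabla p_f(x_i)=c_i\nabla f(x_i)\qquad\forall i.
\end{equation}

Suppose that $r_{m+1}\le r_m+1$. Let $y\in\Ch$ be a point at which not all of $H$
vanishes. Adding $y$ with weight zero gives a point of $\mathcal M_{m+1}$ of
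maximal rank. Choose $(\dot x,\dot w)$ with
$\Phi'(x,w)(\dot x,\dot w)=\delta_y$. Together with the velocity $-1$ for the new
weight, this is a tangent vector of $\mathcal M_{m+1}$. Differentiating the
dependency as before gives $p_f(y)=\ell_f(\dot x,\dot w)=0$ for all $f\in H$ with
$f(y)=0$. We apply this to $g(y)f-f(y)g$ and let $y$ vary. The result is
$g\,p_f=f\,p_g$ for all $f,g\in H$.

The symmetric polynomials on $\hat T$ form a polynomial ring in the elementary
symmetric functions $e_2,\dots,e_n$, so they factor uniquely. Hence there are
coprime symmetric polynomials $a$ and $b\ne0$ with $b\,p_f=a\,f$ for all
$f\in H$, and $b$ divides every $f\in H$. By \eqref{rank2}, $b(x_i)\ne0$ for
all $i$. Differentiating at $x_i$ and using \eqref{pf}, we find
\[
 c_i\,b(x_i)=w_i\,a(x_i)\qquad\forall i.
\]
Because $\dim H>\dim V_{\lfloor k-k'/2\rfloor}$, some $f=bg\in H$ has
$\deg g>k-k'/2$. Both $bg$ and $ag=p_f$ lie in $V$. So $a$ and $b$ have degree
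less than $k'/2$, and $ab\in W$. It follows that
\[
 0=\sum\nolimits_ic_i\,a(x_i)b(x_i)=\sum\nolimits_iw_i\,a(x_i)^2.
\]
Thus all $a(x_i)$ vanish, and $c=0$. This contradiction proves \eqref{jump}.
\end{proof}

\begin{theorem}\label{thm:exist}
There is $d_0$ such that, for all $d\ge d_0$ and all $k\ge d^5$, some node set
satisfies \ref{A1}--\ref{A3} and has strictly positive weights.
\end{theorem}
\begin{proof}
Put $k':=k-n^2$. By \eqref{dim}, $\dim V_{k'}=(1+o(1))D$ and
$\dim V_{\lfloor k-k'/2\rfloor}=o(D)$. Lemmas~\ref{lem:few} and \ref{lem:indep}
give a positive, exact and regular rule whose node set $Y\subset\Ch$ is
$V_{k'}$-independent.

The set $X_k\cap\bar\Ch$ contains one point of each orbit of $X_k$ and is
unisolvent for $V$. Let $Z:=X_k\cap\partial\Ch$. The symmetric polynomial
$\prod_i\lambda_i\prod_{i<j}(\lambda_i-\lambda_j)^2$ has degree $n^2$, vanishes
on $Z$ and is positive on $\Ch$. Multiplying it by the elements of $V_{k'}$ shows
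that $Y\cup Z$ is $V$-independent. We add points of $\Ch$ until the set is
unisolvent for $V$. It then has exactly $|X_k\cap\Ch|$ points in $\Ch$.

Give the points outside $Y$ a small positive weight. By regularity, a small
change of the nodes and weights of $Y$ restores exactness. We now have a
$V$-unisolvent set whose interpolatory weights for $V$ are positive. This
property is stable under perturbations of the nodes.

Let each node vary in the relatively open face of the simplex $\bar\Ch$ that
contains it, and let $X$ be the union of the orbits. These configurations form a
relatively open convex set, and up to numbering $X_k$ is one of them. The
Vandermonde determinant of $X$ for $P_k$ is a polynomial on this set and does not
vanish at $X_k$. So an arbitrarily small perturbation gives \ref{A1}.
Property \ref{A2} holds by construction, and \ref{A3} holds because every face
of $\hat T$ carries as many nodes as it does for $X_k$. Finally, the weights of
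$X$ are constant on orbits. Their sums over the orbits are the interpolatory
weights for $V$, which are positive.
\end{proof}

\section{Elements with non-feasible limits}

We now show that for small degrees no choice of nodes helps. By \eqref{cub}, a
negative weight exists as soon as some $p\in P_k$ is non-negative on $X$ and has
$\I(p)<0$.

\begin{theorem}\label{thm:conf}
Let $X$ satisfy \ref{A1} and \ref{A3} with $2\le k<d$. Then $X$ has a negative
weight.
\end{theorem}
\begin{proof}
By \ref{A3} and induction over the dimension of the faces, the relative interior
of each face contains equally many points of $X$ and of $X_k$. Hence every node
has at most $k$ non-zero coordinates. With the elementary symmetric polynomials
$e_j$, put $p:=e_{k-1}-k^2e_k$. At a node with fewer than $k$ non-zero
coordinates, $p=e_{k-1}\ge0$. At the other nodes,
$e_{k-1}=e_k\sum_{\lambda_i>0}\lambda_i^{-1}\ge k^2e_k$. So $p\ge0$ on $X$.
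By \eqref{moments}, $\I(e_j)=\binom nj d!/(d+j)!$, which gives
\[
 \I(p)=\frac{k(k-1)(k-d)}{d+2-k}\,\I(e_k)<0.\qedhere
\]
\end{proof}

This $p$ is symmetric. Its copies on the cells therefore form a continuous
control with a negative weak limit, even if the nodes are not symmetric. The
bound $k\ge d$ is attained by the standard elements for $d=2$ and $d=3$.

For symmetric nodes the obstruction is much stronger. Unisolvence forces the
nodes to have many equal coordinates, and a rule with non-negative weights can
put only little mass on such points. For the orbit structure of symmetric
unisolvent sets, see \cite{MZ,Mulder23}; we prove the part that we need.
Localized test polynomials in the variables $\sqrt{\lambda_i}$ were used by
Kuperberg \cite{Kuperberg} to show that positive rules have no large holes.

\begin{theorem}\label{thm:sym}
There is an absolute constant $c$ with the following property. If $X$ satisfies
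\ref{A1} and \ref{A2} with $k\ge3$ and all weights are non-negative, then
\[
 k\ge\tfrac12d^2-c\,d^{3/2}.
\]
\end{theorem}
\begin{proof}
We may assume that $d$ is large. The $c_i$ below are positive absolute constants.

Let the coordinates of $x\in X$ take $r$ distinct values, with multiplicities
$m_0\ge\dots\ge m_{r-1}$. Arrange the indices in left-aligned rows, one row for
each value, and let $H$ be the group of permutations that preserve every column.
Each $g\in H\setminus\{\mathrm{id}\}$ maps $x$ to a different node. Hence
$\sum_{g\in H}\operatorname{sign}(g)\,\phi_x\circ g\in P_k$ equals one at $x$.
It vanishes on the hyperplane $\lambda_i=\lambda_j$ whenever $i\ne j$ share a
column. Counting these hyperplanes gives
\begin{equation}\label{orbit}
 \sum\nolimits_jj\,m_j\le k.
\end{equation}

We first show that $k\ge c_1n$. Assume $k\le n/2$ and put
$z_i:=\lambda_i-1/n$. By \eqref{orbit}, at each node the $z_i$ outside some set
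$S$ of $k$ indices are equal. Since $\sum_iz_i=0$, the Cauchy--Schwarz inequality
gives $\sum_{i\in S}z_i^2\ge|z|^2/2$. By H\"older's inequality,
\[
 n^{-2}+\sum\nolimits_i\lambda_i^3\ge\sum\nolimits_{i\in S}|z_i|^3
 \ge k^{-1/2}\bigl(|z|^2/2\bigr)^{3/2}\qquad\text{on }X.
\]
From \eqref{moments}, $\I(\sum_i\lambda_i^3)\le6/n^2$ and
$\I(|z|^2)\ge1/(2n)$. As $k\ge3$, we can apply \eqref{cub} and Jensen's
inequality. We get $7n^{-2}\ge k^{-1/2}(4n)^{-3/2}$, that is, $k\ge n/56^2$.

Next we bound the weight on the hyperplane $\lambda_1=\lambda_2$. Let
$m\in\{k,k+1\}$ be odd and $q(u):=T_m(u)/(mu)$. This is an even polynomial of
degree at most $k$ with $q(0)^2=1$ and $|q(u)|\le\min\{1,1/(k|u|)\}$ on $[-1,1]$.
With $s_i:=\sqrt{\lambda_i}$, put
\[
 p:=q\Bigl(\frac{s_1-s_2}{2}\Bigr)^2+q\Bigl(\frac{s_1+s_2}{2}\Bigr)^2.
\]
It is even in $s_1$ and in $s_2$, so $p\in P_k$. Moreover, $p\ge0$, and $p\ge1$
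where $\lambda_1=\lambda_2$. Under the uniform distribution on $\hat T$, the pair
$(s_1,s_2)$ has the density
\[
 4d(d-1)\,s_1s_2\,(1-s_1^2-s_2^2)^{d-2}\le c_2\,d\,e^{-d(s_1^2+s_2^2)/4}.
\]
Thus the density of $s_1-s_2$ is at most $c_3\sqrt n$, and
\[
 \I(p)\le c_3\sqrt n\int_\R2\min\Bigl\{1,\frac4{k^2u^2}\Bigr\}\,du
 =\frac{16c_3\sqrt n}{k}.
\]
Let $\nu(x):=\sum_jm_j(m_j-1)$ be the number of ordered pairs of equal
coordinates of $x$. Summing over all pairs and using \eqref{cub}, we get
$\sum_xw_x\nu(x)\le c_4n^{5/2}/k$. We fix a node with $\nu(x)\le c_4n^{5/2}/k$.

By \eqref{orbit}, the rows with $j\le2k/n$ contain at least $n/2$ indices. The
Cauchy--Schwarz inequality and $k\ge c_1n$ give
\[
 n+\frac{c_4n^{5/2}}{k}\ge\sum\nolimits_jm_j^2\ge\frac{(n/2)^2}{2k/n+1}
 \ge\frac{c_5n^3}{k}.
\]
For large $n$ this implies $k\ge c_5n^2/2$. Therefore $\nu(x)\le c_6\sqrt n$ and
$r\ge n-c_6\sqrt n$. The claim follows, since \eqref{orbit} gives
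$k\ge r(r-1)/2$.
\end{proof}

The degree $k=2$ has to be excluded here. For $d\ge2$, contract $X_2$ towards the
barycenter until $\I(|z|^2)$ lies strictly between the values of $|z|^2$ on its
two orbits. This gives a discontinuous element with positive weights. For
continuous elements, Theorem~\ref{thm:conf} covers $k=2$, and \eqref{main} follows.

\section{The standard elements}

Finally, we prove that the lists computed in \cite{WW} are complete. The proof
compares the mesh width $1/k$ with the first zero of a Jacobi polynomial. In one
dimension this idea is classical, see \cite{Bernstein,Wilson}.

\begin{theorem}\label{thm:standard}
The weights of $X_k$ are all non-negative exactly in the following cases:
\begin{itemize}
\item $d=1$ and $k\in\{1,2,3,4,5,6,7,9\}$,
\item $d=2$ and $k\in\{1,2,3,5\}$,
\item $d=3$ and $k\in\{1,3\}$,
\item $d\ge4$ and $k=1$.
\end{itemize}
\end{theorem}
\begin{proof}
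The case $d=1$ is Bernstein's theorem \cite{Bernstein}, and for $k=1$ all weights
equal $1/n$. Let $d,k\ge2$, and put $m:=\lfloor k/2\rfloor$ and $b:=k-m+d+1$. The
polynomial
\[
 F(u):=\sum_{j=0}^m(-1)^j\binom mj\frac{b(b+1)\cdots(b+j-1)}{(j+1)!}\,u^j
\]
is the Jacobi polynomial of degree $m$ for the weight $u(1-u)^{d-1+k-2m}$ on
$(0,1)$. Suppose that it has a zero $z\in(0,1/k)$. With $q(u):=F(u)/(u-z)$, let
\[
 p(u):=u\,(u-1/k)\,(1-u)^{k-2m}q(u)^2.
\]
Then $p(\lambda_1)\in P_k$ is non-negative on $X_k$. The density of $\lambda_1$
is $d(1-u)^{d-1}$, so orthogonality gives
\[
 \I(p(\lambda_1))=d\,(z-1/k)\int_0^1q(u)^2\,u(1-u)^{d-1+k-2m}\,du<0.
\]
The same $p$ works in all higher dimensions. Indeed, $p\le0$ on $[0,1/k]$ and
$p\ge0$ on $[1/k,1]$, whence
$\int_0^1p\,(1-u)^{l+1}\le(1-1/k)\int_0^1p\,(1-u)^l$ for all $l\ge0$.

Since $F(0)=1$, it suffices to find $u\le1/k$ with $F(u)<0$. Let first $d=2$ and
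$k\ge10$. Then $mb\ge4k\ge40$, and we take $u=4/(mb)$. Put
$a_j:=(1-j/m)(1+j/b)$, which lies in $[0,1]$ for $j\le m$. The terms of $F(u)$
alternate and begin with
\[
 1-2+\tfrac43a_1-\tfrac49a_1a_2+\tfrac4{45}a_1a_2a_3.
\]
Their moduli decrease from the second term on, so this sum bounds $F(u)$ from
above. Using $a_3\le1$ and $a_2=2a_1-1-2/(mb)\ge2a_1-21/20$, we obtain
\[
 F(u)\le-1+\frac{a_1(384-160a_1)}{225}\le-\frac1{225}.
\]
For smaller degrees we evaluate $F(1/k)$ directly:
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|cccccccc}
 k&2&3&4&5&6&7&8&9\\
 d&3&4&3&3&3&3&2&2\\\hline
 -F(1/k)&\frac14&\frac16&\frac1{16}&\frac2{75}&\frac5{72}&\frac{23}{343}
 &\frac{59}{2048}&\frac{95}{2187}
\end{array}
\]
Only $d=2$ with $2\le k\le7$, and $d=k=3$, remain. We compute these weights from
$\phi_{\alpha/k}=\prod_i\binom{k\lambda_i}{\alpha_i}$ and \eqref{moments}; see
also \cite{Silvester}. For $d=2$ and $k=4,6,7$, the indices
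$\alpha=(2,2,0)$, $(4,2,0)$, $(4,2,1)$ have the weights $-1/45$, $-9/280$,
$-343/12960$. In the other cases the weights are non-negative:
\begin{align*}
 d=2,\ k=2:&\quad w_{200}=0,\ \ w_{110}=\tfrac13,\\
 d=2,\ k=3:&\quad w_{300}=\tfrac1{30},\ \ w_{210}=\tfrac3{40},\ \
 w_{111}=\tfrac9{20},\\
 d=2,\ k=5:&\quad w_{500}=\tfrac{11}{1008},\ \
 w_{410}=w_{320}=w_{221}=\tfrac{25}{1008},\ \ w_{311}=\tfrac{200}{1008},\\
 d=3,\ k=3:&\quad w_{3000}=\tfrac1{40},\ \ w_{2100}=0,\ \
 w_{1110}=\tfrac9{40}.\qedhere
\end{align*}
\end{proof}

Theorems~\ref{thm:conf} and \ref{thm:standard} hold in every dimension, whereas
\eqref{main} is a statement about large $d$. We have not determined the exact
order of $k(d)$ between $d^2$ and $d^5$, and we have not computed $d_0$. In
particular, Theorem~\ref{thm:exist} makes no assertion about triangles or
tetrahedra. It also gives no bound on the Lebesgue constants of the nodes.

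\begin{thebibliography}{99}\small
\bibitem{BT} C.~Bayer and J.~Teichmann.
The proof of Tchakaloff's theorem.
\emph{Proc. Amer. Math. Soc.}, 134:3035--3040, 2006.

\bibitem{Bernstein} S.~N. Bernstein.
Sur les formules de quadrature de Cotes et de Tchebycheff.
\emph{C. R. (Doklady) Acad. Sci. URSS}, 14:323--326, 1937.

\bibitem{BRV} A.~Bondarenko, D.~Radchenko, and M.~Viazovska.
Optimal asymptotic bounds for spherical designs.
\emph{Ann. of Math.}, 178:443--452, 2013.

\bibitem{GMV} S.~Geevers, W.~A. Mulder, and J.~J.~W. van der Vegt.
New higher-order mass-lumped tetrahedral elements for wave propagation modelling.
\emph{SIAM J. Sci. Comput.}, 40:A2830--A2857, 2018.

\bibitem{Kuperberg} G.~Kuperberg.
Numerical cubature from Archimedes' hat-box theorem.
\emph{SIAM J. Numer. Anal.}, 44:908--935, 2006.

\bibitem{MZ} A.~L. Marchildon and D.~W. Zingg.
Unisolvency for polynomial interpolation in simplices with symmetrical nodal
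distributions. \emph{J. Sci. Comput.}, 92, 2022.

\bibitem{Mulder23} W.~A. Mulder.
Unisolvence of symmetric node patterns for polynomial spaces on the simplex.
\emph{J. Sci. Comput.}, 95, 2023.

\bibitem{Mulder26} W.~A. Mulder.
Quadrature rules for the mass and stiffness matrices of finite elements for the
wave equation on the 2-, 3- and 4-simplex. arXiv:2607.04995, 2026.

\bibitem{Rogers} C.~A. Rogers.
The number of lattice points in a set.
\emph{Proc. London Math. Soc. (3)}, 6:305--320, 1956.

\bibitem{RW} A.~R\"osch and G.~Wachsmuth.
Mass lumping for the optimal control of elliptic partial differential equations.
\emph{SIAM J. Numer. Anal.}, 55:1412--1436, 2017.

\bibitem{Siegel} C.~L. Siegel.
A mean value theorem in geometry of numbers.
\emph{Ann. of Math.}, 46:340--347, 1945.

\bibitem{Silvester} P.~Silvester.
Symmetric quadrature formulae for simplexes.
\emph{Math. Comp.}, 24:95--100, 1970.

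\bibitem{Sodergren} A.~S\"odergren.
On the Poisson distribution of lengths of lattice vectors in a random lattice.
\emph{Math. Z.}, 269:945--954, 2011.

\bibitem{WW} D.~Wachsmuth and G.~Wachsmuth.
How not to discretize the control. arXiv:1603.07099, 2016.

\bibitem{Wilson} M.~W. Wilson.
Necessary and sufficient conditions for equidistant quadrature formula.
\emph{SIAM J. Numer. Anal.}, 7:134--141, 1970.
\end{thebibliography}

\end{document}
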